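# The Minimax Cost of Conformal Prediction with Costly Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction and probably approximately correct (PAC) labeling certify a model's outputs with expert labels, and those labels must be paid for. Existing cost guarantees fix a score function and tune the calibration step. We determine the cost of the whole task, in which labels are also used to learn a predictor from a class $\mathcal H$. Fix a sufficiently small miscoverage level and a failure probability $\delta$. For *every* class, the minimax regret on $n$ items against the best feasible predictor in hindsight is, up to a logarithmic factor,

$$\min\Big\{n,\ \sqrt{d_{\rm ask}\,n}+\big(d_{\rm say}+\log(1/\delta)\big)^{1/3}n^{2/3}\Big\}.$$

The combinatorial dimensions $d_{\rm ask}$ and $d_{\rm say}$ measure the difficulty of learning when to ask the expert and what to say otherwise. The result makes no assumption on the data. We also show that every procedure based on a random calibration set, whatever its stopping rule, pays $d_{\rm ask}^{1/3}n^{2/3}$ in place of $\sqrt{d_{\rm ask}n}$. Finally, for thresholds of a fixed score, we identify the leading constant as $\delta\to0$.

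## 1. Introduction

Conformal prediction attaches to each input a set of labels that contains the truth for all but an $\alpha$ fraction of inputs (Vovk et al., 2005). PAC labeling gives the same guarantee for a dataset whose items are each labeled by either a model or an expert (Candès et al., 2025). In both problems, expert labels are the source of the guarantee and a large part of the cost.

Ilyas et al. (2026) put labels and prediction sets on one scale by charging a query as much as an uninformative set. They fix a score, label randomly drawn items, and decide when to stop. Under a monotone density-ratio assumption, their stopping rule is within $\tilde O(n^{2/3})$ of the best fixed calibration size. They leave covariate-dependent label acquisition open. Their benchmark also pays for its own calibration set, so it does not reveal how much of that cost is necessary. Nor does it include learning the score or routing among models, for which Candès et al. (2025) use additional labeled data.

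In this work, we ask for the least total cost of any valid procedure. The procedure may choose its queries adaptively. It competes with the best predictor in an arbitrary class, chosen with free knowledge of all labels. The answer has three parts. Certification costs order $n^{2/3}$, even for a single predictor. Learning what to predict has the same exponent. Learning when to consult the expert costs only order $\sqrt n$, because it can use queries that would have been made anyway.

**Contributions and roadmap.**

1. In Section 3, we formulate the problem and define the two dimensions.
2. In Section 4, we give a procedure with finite-sample validity and state the characterization of minimax regret (Theorem 4.3).
3. In Section 5, we develop the matching upper and lower bounds.
4. In Section 6, we show that stopping rules can be polynomially suboptimal, and we find the leading constant for a fixed score.

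## 2. Related Work

**Label-efficient calibration.** Besides Ilyas et al. (2026), Zeng et al. (2026) study the cost of PAC annotation and prove optimality given the calibration data. Xu et al. (2024) and Marchant et al. (2026) use nonuniform sampling to tighten risk certificates. Vishwakarma et al. (2023) bound the validation data needed for auto-labeling. Audits that repair the errors they find go back to Dodge & Romig (1929). To our knowledge, no earlier work characterizes the total cost for general classes.

**Learning with feedback on abstention.** Baharav et al. (2025) obtain $\tilde O(\sqrt n)$ excess queries under an error constraint, assuming a correctly specified logistic model. Gangrade et al. (2021) trade mistakes against abstentions relative to the best *error-free* selective classifier. We assume no model, and our benchmark may spend the entire error budget. In unconstrained online learning, the exponents $1/2$ and $2/3$ are familiar from apple tasting (Helmbold et al., 2000), label-efficient prediction (Cesa-Bianchi et al., 2005) and partial monitoring (Bartók et al., 2014). Here the procedure must also meet a hard constraint on errors that it never observes.

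**Techniques.** We price errors by the online primal–dual method (Agrawal & Devanur, 2015). Our learner uses the nested exponential-weights potential of Martin et al. (2022). Lemma 5.3 adapts the disambiguation argument of Alon et al. (2021), and the lower bound uses the information inequality of Russo & Zou (2016).

## 3. Problem Formulation

### 3.1. Cost Minimization under a Coverage Constraint

Let $|\mathcal Y|=K\ge2$. A dataset is an arbitrary sequence $(x_i,y_i)_{i=1}^n$, so i.i.d. data are covered by conditioning. Outputs come from a menu $\mathcal A$:

- In **conformal prediction**, $\mathcal A$ consists of all nonempty subsets of $\mathcal Y$.
- In **PAC labeling**, $\mathcal A$ consists of the singletons and $\mathcal Y$.

A set $T$ has cost $c(T)=(|T|-1)/(K-1)$ and saving $v(T)=1-c(T)$. A query costs $1$ and leaves no error, so we record it as the output $\mathcal Y$. On nonempty sets, this is an affine rescaling of the cost $|T|/K$ of Ilyas et al. (2026). In PAC labeling, it counts expert labels.

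A procedure sees the covariates, queries labels adaptively, and outputs sets $\hat T_i\in\mathcal A$. Its total cost is $C=\sum_ic(\hat T_i)$. Throughout, $\alpha\le1/2$ and

$$k:=\alpha n,\qquad L:=\log(1/\delta),\qquad \gamma_0:=\big(2(1-\alpha)L/k\big)^{1/3}.$$

**Definition 3.1** (Validity). A procedure is *valid* if, on every dataset, $\Pr(\#\{i:y_i\notin\hat T_i\}>k)\le\delta$.

A *policy* is a map $h:\mathcal X\to\mathcal A$. We assume that the class $\mathcal H$ contains the constant policy $\mathcal Y$ and at least one other policy. A policy is *feasible* if it makes at most $k$ errors on the dataset. Let $h^\star$ be the cheapest feasible policy in $\mathcal H$, and let $C^\star$ be its cost.

**Definition 3.2** (Regret). The regret $R$ of a procedure is the supremum over datasets of $\mathbb E(C-C^\star)^+$. The minimax regret $R^\star(\mathcal H)$ is the infimum of $R$ over valid procedures.

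The positive part prevents a procedure from profiting by skipping all queries with probability $\delta$. Procedures need not follow any policy in $\mathcal H$.

### 3.2. Two Dimensions

Two distinct sets *conflict* if some label belongs to neither, or if both are singletons. Thus distinct sets that do not conflict have union $\mathcal Y$.

**Definition 3.3** (Dimensions). Points $x_1,\dots,x_d$ are *shattered* with pairs $T_j\ne T'_j$ if $\mathcal H$ realizes all $2^d$ ways of choosing $T_j$ or $T_j'$ at each $x_j$. The dimension $d_{\rm say}$ is the supremum of $d$ when every pair must conflict. The dimension $d_{\rm ask}$ is the supremum when no pair may conflict.

For example, consider PAC labeling with one model and a family of rules for when to trust it. Then $d_{\rm say}=0$, and $d_{\rm ask}$ is the VC dimension of the family. Routing among several models contributes to $d_{\rm say}$. In conformal prediction with $K\ge3$, every class whose sets omit at most one label has $d_{\rm say}=0$.

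## 4. A Near-Minimax Procedure

### 4.1. Audited Prediction

Algorithm 1 makes any online learner valid. It audits each proposal with probability $\gamma$ and maintains a price $\lambda_t$ for errors.

---

**Algorithm 1** Audited Prediction

**Input:** covariates, level $\alpha$, audit rate $\gamma$, a learner.

Shuffle the items uniformly and reindex them. Set $D_0=\lambda_1=0$ and $\beta=\sqrt{\gamma/k}$. For $t=1,\dots,n$:

1. If $D_{t-1}>\alpha(n-t)$, query all remaining items and halt.
2. Give $(x_t,\lambda_t)$ to the learner and receive a proposal $A_t\in\mathcal A$.
3. Draw $\xi_t\sim\mathrm{Bernoulli}(\gamma)$. If $\xi_t=1$ or $A_t=\mathcal Y$, query $y_t$ and show $(y_t,\xi_t)$ to the learner. Otherwise output $A_t$.
4. With $\ell_t=\mathbf 1\{y_t\notin A_t\}$, set $g_t=\xi_t(\ell_t-\alpha)/\gamma$ and $D_t=D_{t-1}+g_t$. Let $\lambda_{t+1}$ be the projection of $\lambda_t+\beta g_t$ onto $[0,1]$.

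---

The quantity $\alpha t+D_t$ estimates the number of wrong proposals, and the algorithm halts when this estimate reaches about $k$. It uses no confidence bonus. Instead, the roughly $\gamma k$ errors repaired by the audit absorb the estimation error.

**Theorem 4.1** (Validity). *For any learner and any $\gamma\le1/6$, Algorithm 1 makes more than $k$ errors with probability at most $\exp\big(-\gamma^3k/(2(1-\alpha))\big)$. In particular, it is valid if $\gamma_0\le\gamma\le1/6$.*

### 4.2. Design of the Learner

Restrict $\mathcal H$ to the given covariates, and let $H\ge2$ bound the number of distinct policies. Partition them into $\chi$ blocks $\mathcal H_j$ so that two policies in one block never output conflicting sets on an item. Define the reward

$$r_t(T)=\alpha v(T)-\lambda_t\mathbf 1\{y_t\notin T\}\in[-1,\alpha].$$

This reward is affine in the indicator vector of $T$. So a fair choice between two overlapping sets has the same expected reward as a fair choice between their union and their intersection. When two policies in one block disagree, that union is $\mathcal Y$, and we obtain a label at no loss of reward. This allows a fast learning rate $\eta$ within blocks. A separate rate $\zeta$ is used between blocks.

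---

**Algorithm 2** Two-Rate Learner

Initialize $\hat R(h)=0$ for all $h$. In round $t$:

1. Set $\Psi_j=\eta^{-1}\log\sum_{h\in\mathcal H_j}e^{\eta\hat R(h)}$ and define block probabilities $w_j\propto e^{\zeta\Psi_j}$. Let $p_{jT}$ be the probability that $h(x_t)=T$ when $h\in\mathcal H_j$ is drawn proportionally to $e^{\eta\hat R(h)}$.
2. Set
$$\nu=\sum_{j,T}w_jp_{jT}(1-p_{jT}),\qquad \theta_{jT}=\frac{2\eta(1-p_{jT})+4\zeta}{\max\{\gamma,\nu/4\}}.$$
3. Draw $j\sim w$, then draw $T_1,T_2$ independently from $p_j$. Independently replace each $T_i$ by $\mathcal Y$ with probability $\theta_{jT_i}$.
4. If $T_1\cap T_2\ne\emptyset$, propose $T_1\cup T_2$ or $T_1\cap T_2$ with equal probability. Otherwise propose a uniformly random singleton with probability $K/(2K-2)$, and $\mathcal Y$ with the remaining probability.
5. Let $q_t$ be the probability of a query given the past and $x_t$. Put $\hat r_t(T)=r_t(T)\mathbf 1\{y_t\text{ queried}\}/q_t$, and add $\hat r_t(h(x_t))$ to each $\hat R(h)$.

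---

**Theorem 4.2** (Finite-class bound). *Suppose $\gamma_0\le1/8$, and set*

$$\eta=\sqrt{\frac{\log H}{k}},\qquad \gamma=\max\Big\{\gamma_0,\ 8\eta,\ \Big(\frac{\log(e\chi)}{k}\Big)^{1/3}\Big\},\qquad \zeta=\frac12\sqrt{\frac{\gamma\log(e\chi)}{k}}.$$

*Run Algorithms 1 and 2 if $\gamma\le1/8$, and query everything otherwise. For either menu, this procedure is valid and satisfies, with an absolute implied constant,*

$$\mathbb E(C-C^\star)^+\le\gamma_0n+O\bigg(\sqrt{\frac{n\log H}{\alpha}}+\Big(\frac{\log(e\chi)}{\alpha}\Big)^{1/3}n^{2/3}\bigg).$$

**Theorem 4.3** (Main Theorem). *Fix $\alpha\le1/8$ in PAC labeling, or fix $K$ and $\alpha\le1/(4K)$ in conformal prediction. Let $\delta\le1/16$, and let $n/L$ exceed a sufficiently large constant. For every class $\mathcal H$,*

$$\Gamma_n\ \lesssim\ R^\star(\mathcal H)\ \lesssim\ \Gamma_n\log^{2/3}(nK),\qquad \Gamma_n:=\min\Big\{n,\ \sqrt{d_{\rm ask}n}+(d_{\rm say}+L)^{1/3}n^{2/3}\Big\}.$$

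*The constants depend only on $\alpha$ in PAC labeling, and only on $(\alpha,K)$ in conformal prediction.*

In particular, for fixed $\delta$, sublinear regret is possible exactly when both dimensions are finite. A restriction of the form $\alpha=O(1/K)$ is needed for the conformal lower bound to hold for every class. Indeed, if $\alpha>1/K$ and $n$ is large, omitting one random label is valid. It has zero regret against every class whose sets omit at most one label.

## 5. Analysis

This section states the lemmas behind Theorem 4.3. All proofs are in Appendix A.

### 5.1. The Upper Bound

Let $\tau$ be the number of proposals made in Algorithm 1. Define the learner's regret as

$$\rho:=\mathbb E\Big(\sum_{t\le\tau}\big[r_t(h^\star(x_t))-r_t(A_t)\big]\Big)^+.$$

**Lemma 5.1** (Reduction to the learner). *If $\gamma k\ge1$, then $\mathbb E\sum_{t\le\tau}\ell_t\le2k$ and*
$$\mathbb E(C-C^\star)^+\le\gamma n+\alpha^{-1}\big(\rho+O(\sqrt{k/\gamma})\big).$$

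**Lemma 5.2** (Regret of the learner). *With the parameters of Theorem 4.2 and $\gamma\le1/8$, Algorithm 2 has $\rho=O\big(\sqrt{k\log H}+\sqrt{k\log(e\chi)/\gamma}\big)$.*

The next lemma shows that the number of blocks does not depend on $d_{\rm ask}$.

**Lemma 5.3** (Few blocks suffice). *Let $\mathcal B\subseteq\mathcal A$ consist of pairwise conflicting sets. On any $n\ge2$ items, $\mathcal H$ has a partition into $\exp\big(O(d_{\rm say}\log^2(n|\mathcal B|))\big)$ blocks such that two policies in one block never output different members of $\mathcal B$ on an item.*

### 5.2. The Lower Bound

In this subsection, $\alpha\le1/8$ and $\delta\le1/16$. We begin with certification.

**Lemma 5.4** (Cost of certification). *Suppose some policy outputs a set $T\ne\mathcal Y$, and either $T$ is a singleton or $\alpha\le1/(4K)$. If $k/L$ exceeds an absolute constant, then $R^\star\ge v(T)\gamma_0n/20$. If $T$ is a singleton, $\delta\to0$ and $k/L\to\infty$, then $R^\star\ge(1-o(1))\gamma_0n$.*

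The learning terms come from label distributions under which two outputs are equally good. For a price $\lambda>0$ and a distribution $P$ on $\mathcal Y$, write $J_P(A)=c(A)+\lambda P(y\notin A)$.

**Definition 5.5** (Tie). A *tie with constant $B\ge1$* for a pair $(T,T')$ consists of $\lambda$, $P$, and a signed measure $\Delta$ of total mass zero with $|\Delta|\le P$, such that:

1. $T$ and $T'$ both minimize $J_P$ over $\mathcal A$, and $T$ minimizes $J_{\mathrm{Unif}(T)}$;
2. $p:=\frac12[P(y\notin T)+P(y\notin T')]\ge3\alpha/2$;
3. $\Delta(T)-\Delta(T')\ge p/B$, $\ \sum_y|\Delta(y)|\le Bp$, and $v(T)\ge1/B$.

The tie is *strict* if also $J_P(\mathcal Y)-J_P(T)\ge1/B$.

Call a procedure *calibrate-then-deploy* if the labels it sees before fixing its outputs form an initial segment of a uniformly random order. Its stopping rule is arbitrary. So are its outputs, including its choice of further items to send to the expert.

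**Lemma 5.6** (Cost of learning). *For every $B$ there are $d_0,c_0>0$ with the following property. Let $d_0\le d\le k/d_0$. Suppose $2d+1$ points are shattered with pairs that all equal $(T,T')$ up to permutations of the labels, and that this pair has a tie with constant $B$. Then every valid procedure has $R\ge c_0\lambda\sqrt{dk}$. If the tie is strict or the procedure is calibrate-then-deploy, then $R\ge c_0\lambda d^{1/3}k^{2/3}$.*

*Proof sketch of Theorem 4.3.* Lemmas 5.1 and 5.2 give Theorem 4.2. Natarajan's lemma bounds $H$, and Lemma 5.3 bounds $\chi$. In the other direction, every pair of outputs has a tie, and every conflicting pair has a strict tie. Lemmas 5.4 and 5.6 then supply the three terms. $\square$

## 6. Connection to Stopping Rules

The stopping rules of Ilyas et al. (2026) are calibrate-then-deploy. So is any pipeline that trains a score or a router on one random sample and calibrates it on another. Such procedures cannot exploit the difference between the two dimensions.

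**Theorem 6.1** (Suboptimality of stopping rules). *In the setting of Theorem 4.3, every valid calibrate-then-deploy procedure has*
$$R\gtrsim\min\big\{n,\ (d_{\rm ask}+d_{\rm say}+L)^{1/3}n^{2/3}\big\}.$$

For one model and a family of trust rules of VC dimension $n^{1/3}$, every stopping rule therefore has regret $\Omega(n^{7/9})$. Covariate-dependent acquisition achieves $\tilde O(n^{2/3})$.

We finally return to a fixed score $s$. Its *threshold class* consists of the policies $h_u(x)=\{y:s(x,y)\le u\}$ for $u\in[-\infty,\infty]$. To keep these sets nonempty, we reset one lowest score at each $x$ to $-\infty$.

**Theorem 6.2** (Leading constant). *Fix $\alpha\le1/8$. For the threshold class of any score on any finite label space, $R^\star\le\big(1+O(1/\sqrt{\alpha L})\big)\gamma_0n$ whenever $\delta\le1/16$ and $\gamma_0\le1/6$. As $\delta\to0$ and $n/L\to\infty$,*

$$R^\star=(1+o(1))\Big(\frac{2(1-\alpha)}{\alpha}\log\frac1\delta\Big)^{1/3}n^{2/3}.$$

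*The same asymptotic formula holds for all classes that output a singleton somewhere and satisfy $\log\chi=o(L)$ and $\log H=o(n^{1/3}L^{2/3})$ uniformly over datasets.*

Thus, with one model, choosing among $\exp(n^{1/3})$ trust rules adds nothing to the leading term. The proofs are in Appendix B.

## References

Agrawal, S. and Devanur, N. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Baharav, T., Dragazis, S., and Pacchiano, A. The good, the bad, and the sampled: a no-regret approach to safe online classification. arXiv:2510.01020, 2025.

Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.

Candès, E., Ilyas, A., and Zrnic, T. Probably approximately correct labels. arXiv:2506.10908, 2025.

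Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

Dodge, H. and Romig, H. A method of sampling inspection. *Bell Syst. Tech. J.*, 1929.

Gangrade, A., Kag, A., Cutkosky, A., and Saligrama, V. Online selective classification with limited feedback. *NeurIPS*, 2021.

Helmbold, D., Littlestone, N., and Long, P. Apple tasting. *Inf. Comput.*, 2000.

Ilyas, A., Ko, J., Tang, J., Wu, Z. S., and Zhang, J. Provably label-efficient conformal prediction. *ICML*, 2026.

Jogdeo, K. and Samuels, S. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.*, 1968.

Marchant, N., Borovica-Gajic, R., Rubinstein, B., and Ohrimenko, O. ACTIS: adaptive cascade tuning for semantic filters with statistical guarantees. arXiv:2611.35595, 2026.

Martin, M., Mertikopoulos, P., Rahier, T., and Zenati, H. Nested bandits. *ICML*, 2022.

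Natarajan, B. On learning sets and functions. *Machine Learning*, 1989.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Vishwakarma, H., Lin, H., Sala, F., and Vinayak, R. K. Promises and pitfalls of threshold-based auto-labeling. *NeurIPS*, 2023.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

Xu, Z., Karampatziakis, N., and Mineiro, P. Active, anytime-valid risk controlling prediction sets. *NeurIPS*, 2024.

Zeng, H., Huang, H., Qu, X., Huang, J., Jing, B., and Wei, H. HyPAC: cost-efficient LLMs-human hybrid annotation with PAC error guarantees. arXiv:2602.02550, 2026.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Proofs for Sections 4 and 5

Let $\mathcal F_t$ contain the items, labels and coins of the first $t$ rounds. Then $\{\tau\ge t\}\in\mathcal F_{t-1}$. Suppose $X_t$ is adapted and $\mathbb E[X_t\mid\mathcal F_{t-1}]\le b_t$ on $\{\tau\ge t\}$, with $b_t\ge0$. Centering the $X_t$ and using orthogonality of martingale differences gives

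$$\mathbb E\Big(\sum_{t\le\tau}X_t\Big)^+\le\mathbb E\sum_{t\le n}b_t+\Big(\mathbb E\sum_{t\le\tau}X_t^2\Big)^{1/2}.\tag{1}$$

### A.1. Proof of Theorem 4.1

Put $\omega=\alpha/(1-\alpha)\le1$ and define the positive numbers

$$\kappa=\frac{\omega\gamma^3}{2},\qquad a=(1+\omega)\gamma^2\Big(1-\frac{\gamma(1+\omega-\gamma)}2\Big),\qquad b=(1+\omega)(\gamma-a).$$

Let $E_t=\sum_{s\le t}(1-\xi_s)\ell_s$ count the errors so far. We claim that

$$\mathcal M_t=\exp\big(a(E_t-\alpha t)-b\gamma D_t+\kappa t\big),$$

stopped at $\tau$, is a supermartingale. Let $\psi(z)=\log(1-\gamma+\gamma e^z)$. The coin $\xi_t$ is independent of the past and of $\ell_t$, and $a+b(1-\alpha)=\gamma$. The cases $\ell_t=1$ and $\ell_t=0$ therefore require

$$a(1-\alpha)+\kappa+\psi(-\gamma)\le0,\qquad \psi(b\alpha)\le a\alpha-\kappa.\tag{2}$$

For $z\le0$ we have $\psi''(z)\le\gamma(1-\gamma)$. Hence $\psi(-\gamma)\le-\gamma^2+\gamma^3(1-\gamma)/2=-a(1-\alpha)-\kappa$, which is the first inequality.

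For the second, put $x=a/\gamma$ and $u=(1+\omega)\gamma$. Then $u-u^2/2\le x\le u$, so $x-x^2/2\ge u-u^2$. Also $b\alpha=\omega\gamma(1-x)\in[0,\gamma]$. On $[0,\gamma]$ we have $\psi''(z)\le\gamma(1-\gamma)e^z\le\gamma$, so $\psi(z)\le\gamma z+\gamma z^2/2$. Substituting,

$$\begin{aligned}
\frac{a\alpha-\kappa-\psi(b\alpha)}{\omega\gamma^3}
&\ge\frac\gamma2-\frac{u(1+\omega-\gamma)}2+\omega\Big(x-\frac{x^2}2\Big)\\
&\ge\frac{\gamma\omega^2}2+\gamma^2\Big(\frac{1-\omega}2-2\omega^2-\omega^3\Big)
\ \ge\ \gamma\omega^2\Big(\frac12-3\gamma\Big)\ \ge\ 0.
\end{aligned}$$

This proves the claim. Now suppose that $E_t$ first exceeds $k$ in round $t\le\tau$. Then $\xi_t=0$, so $D_t=D_{t-1}\le\alpha(n-t)$. By (2) and $\psi(z)\ge\gamma z$, we have $a\alpha-b\alpha\gamma\ge\kappa$. Thus

$$\log\mathcal M_t\ge(a\alpha-b\alpha\gamma)(n-t)+\kappa t\ge\kappa n.$$

By Ville's inequality, this happens with probability at most $e^{-\kappa n}$. $\square$

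### A.2. Proof of Lemma 5.1

The halting rule gives $D_\tau\le\alpha(n-\tau)+1/\gamma$. By optional stopping,

$$\mathbb E\sum_{t\le\tau}\ell_t=\mathbb E[\alpha\tau+D_\tau]\le2k,\qquad \mathbb E\sum_{t\le\tau}g_t^2\le\frac1\gamma\,\mathbb E\sum_{t\le\tau}(\ell_t+\alpha^2)\le\frac{3k}\gamma.$$

Projected gradient ascent (Zinkevich, 2003) guarantees, for every $\lambda\in[0,1]$,

$$\lambda D_\tau-\sum_{t\le\tau}\lambda_tg_t\le G:=\frac1{2\beta}+\frac\beta2\sum_{t\le\tau}g_t^2.$$

Here $\mathbb EG\le2\sqrt{k/\gamma}$. If $\tau<n$, take $\lambda=1$ and use $D_\tau>\alpha(n-\tau-1)$. If $\tau=n$, take $\lambda=0$. In both cases,

$$\alpha(n-\tau)\le\alpha+G+\sum_{t\le\tau}\lambda_tg_t.$$

Write $T_t^\star=h^\star(x_t)$ and $\ell_t^\star=\mathbf 1\{y_t\notin T^\star_t\}$. We have $C-C^\star\le\sum_{t\le\tau}[v(T_t^\star)-v(A_t)+\xi_t]+n-\tau$. Therefore

$$\alpha(C-C^\star)\le\alpha\sum_{t\le\tau}\xi_t+\sum_{t\le\tau}\big[r_t(T^\star_t)-r_t(A_t)\big]+\sum_{t\le\tau}\lambda_t(\ell^\star_t-\ell_t+g_t)+G+\alpha.$$

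The first two terms have expected positive parts at most $\alpha\gamma n$ and $\rho$.

The summand in the third term has conditional mean $\lambda_t(\bar\ell_t-\alpha)$, where $\bar\ell_t$ is the error rate of $h^\star$ on the last $n-t+1$ items. These items form a uniformly random subset and $h^\star$ is feasible. So $\bar\ell_t$ has mean at most $\alpha$ and variance at most $\alpha/(n-t+1)$. It follows that $\sum_t\mathbb E(\bar\ell_t-\alpha)^+\le2\sqrt k$. The second moments of the summands total $O(k/\gamma)$, so (1) bounds the third term by $O(\sqrt{k/\gamma})$. Dividing by $\alpha$ completes the proof. $\square$

### A.3. Proofs of Lemma 5.2 and Theorem 4.2

The parameters satisfy $\eta\le\gamma/8$, $\zeta\le\gamma^2/2\le\gamma/16$ and $\gamma k\ge1$. In particular, $\theta_{jT}\le1/2$. Let $\mathbb E_t$ denote expectation given $\mathcal F_{t-1}$ and the current item.

**Step 1: The proposal.** If the two drawn sets differ, their union is $\mathcal Y$, and this remains true after the replacements in line 3. If they are still disjoint, they are complementary and $K\ge3$. In that case line 4 includes each label with probability $1/2$ and proposes $\mathcal Y$ with probability at least $1/4$.

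So in all cases, line 4 includes each label with the same probability as a fair choice between $T_1$ and $T_2$. Its output also lies in the menu. The drawn sets differ with probability $\nu$, and $r_t(\mathcal Y)=0$. Hence

$$q_t\ge\max\{\gamma,\nu/4\},\qquad \mathbb E_tr_t(A_t)=\sum_{j,T}w_jp_{jT}(1-\theta_{jT})r_t(T).\tag{3}$$

The identity also holds with $\mathbf 1\{y_t\notin\cdot\}$ in place of $r_t$.

**Step 2: The potential.** Let $\Phi_t$ be the value of $\zeta^{-1}\log\sum_je^{\zeta\Psi_j}$ after round $t$. Then

$$\Phi_\tau\ge\sum_{t\le\tau}\hat r_t(T_t^\star),\qquad \Phi_0\le\frac{\log H}\eta+\frac{\log\chi}\zeta.$$

In round $t$, $\Psi_j$ increases by $\phi_j=\eta^{-1}\log\sum_Tp_{jT}e^{\eta\hat r_t(T)}$. Note that $|\hat r_t|\le1/\gamma$. Jensen's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

$$0\le\phi_j-\sum_Tp_{jT}\hat r_t(T)\le\eta\,\mathrm{Var}_{p_j}(\hat r_t)\le2\eta\sum_Tp_{jT}(1-p_{jT})\hat r_t(T)^2.$$

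For the last step, write the variance as $\frac12\sum_{T\ne T'}p_{jT}p_{jT'}(\hat r_t(T)-\hat r_t(T'))^2$.

It follows that $|\phi_j|\le2\sum_Tp_{jT}|\hat r_t(T)|\le1/\zeta$. Applying the same exponential bound across blocks gives

$$\Phi_t-\Phi_{t-1}\le\sum_jw_j(\phi_j+\zeta\phi_j^2)\le U_t,$$

where

$$U_t:=\sum_{j,T}w_jp_{jT}\Big[\hat r_t(T)+\big(2\eta(1-p_{jT})+4\zeta\big)\hat r_t(T)^2\Big].$$

**Step 3: Cancel the variance.** We have $\mathbb E_t\hat r_t=r_t$ and $\mathbb E_t\hat r_t^2=r_t^2/q_t$. Every $r\in[-1,\alpha]$ satisfies $r^2\le2\alpha-r$. By (3),

$$\mathbb E_tU_t\le\sum_{j,T}w_jp_{jT}\big[(1-\theta_{jT})r_t(T)+2\alpha\theta_{jT}\big]\le\mathbb E_tr_t(A_t)+2\alpha\Big(8\eta+\frac{4\zeta}\gamma\Big).$$

**Step 4: Control the fluctuations.** Put $X_t=U_t-r_t(A_t)+r_t(T_t^\star)-\hat r_t(T_t^\star)$. By Step 2,

$$\sum_{t\le\tau}[r_t(T_t^\star)-r_t(A_t)]\le\Phi_0+\sum_{t\le\tau}X_t.$$

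We have $|U_t|\le\frac32\sum_{j,T}w_jp_{jT}|\hat r_t(T)|$ and $r_t(T)^2\le\alpha+\mathbf 1\{y_t\notin T\}$. Since $\theta_{jT}\le1/2$, Step 1 gives $\mathbb E_tU_t^2\le\frac{9}{2\gamma}(\alpha+\mathbb E_t\ell_t)$. Thus $\mathbb E_tX_t^2=O\big((\alpha+\mathbb E_t\ell_t+\ell_t^\star)/\gamma\big)$. By Lemma 5.1, these terms total $O(k/\gamma)$ in expectation. Now (1) and Step 3 yield

$$\rho\le\frac{\log H}\eta+\frac{\log\chi}\zeta+16k\eta+\frac{8k\zeta}\gamma+O(\sqrt{k/\gamma}).$$

Substituting $\eta$ and $\zeta$ proves Lemma 5.2.

For Theorem 4.2, first suppose $\gamma>1/8$. Querying everything is valid, and the claimed bound exceeds $n$ for a suitable constant. Otherwise, validity follows from Theorem 4.1. Lemmas 5.1 and 5.2 bound the regret by

$$\gamma n+n\cdot O\Big(\sqrt{(\log H)/k}+\sqrt{\log(e\chi)/(\gamma k)}\Big).$$

In the first term, bound $\gamma$ by the sum of its three defining quantities. In the last, use $\gamma\ge(\log(e\chi)/k)^{1/3}$. $\square$

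### A.4. Proof of Lemma 5.3

A *cube* of a subclass $\mathcal G$ is a set of items, each with an unordered pair of distinct members of $\mathcal B$, that $\mathcal G$ shatters with those pairs. The empty cube counts when $\mathcal G\ne\emptyset$. Let $N(\mathcal G)$ be the number of cubes. Then $N(\mathcal H)\le(n|\mathcal B|^2)^{d_{\rm say}}$.

Write $\mathcal G_{i,T}=\{h\in\mathcal G:h(x_i)=T\}$. For distinct $T,T'\in\mathcal B$,

$$N(\mathcal G)\ge N(\mathcal G_{i,T})+N(\mathcal G_{i,T'}).\tag{4}$$

Indeed, a cube of either subclass avoids item $i$ and is a cube of $\mathcal G$. A cube of both gives a second cube of $\mathcal G$ when we add item $i$ with the pair $\{T,T'\}$.

Encode a policy $h$ as follows. Start with $\mathcal G=\mathcal H$ and scan the items. At item $i$, guess the $T\in\mathcal B$ that maximizes $N(\mathcal G_{i,T})$, breaking ties in a fixed way. If $h(x_i)$ is a different member of $\mathcal B$, record $(i,h(x_i))$ and replace $\mathcal G$ by $\mathcal G_{i,h(x_i)}$.

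By (4), each record at least halves $N(\mathcal G)$, which stays positive because $h\in\mathcal G$. So there are at most $d_{\rm say}\log_2(n|\mathcal B|^2)$ records, each with at most $n|\mathcal B|$ possible values.

Group the policies by their lists of records. Policies in one group produce the same guesses. They agree on each recorded item, and on any other item they output either the common guess or a set outside $\mathcal B$. Counting the possible lists proves the lemma. $\square$

### A.5. Proof of Lemma 5.4

Both lower bounds draw the labels independently, given a hidden parameter if there is one. Condition on that parameter and on the procedure's coins, queries and answers. The errors are then independent Bernoulli variables. Let $M$ be the sum of their means. Such a sum of variables is at least $\lfloor M\rfloor$ with probability at least $1/2$ (Jogdeo & Samuels, 1968). Validity therefore implies

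$$\Pr(M\ge k+1)\le2\delta.\tag{5}$$

Let $h(x_0)=T$ and $v=v(T)$. Take $n$ copies of $x_0$. Under $\Pr_j$, for $j\in\{0,1\}$, the label distribution spreads mass $1-p_j$ evenly on $T$ and mass $p_j$ evenly outside $T$. For a fixed $a\in(0,1)$, choose

$$u=a\gamma_0,\qquad p_0=\alpha(1-k^{-2/5}),\qquad p_1=\frac{k+1}{(1-u)n}.$$

As $k/L\to\infty$, we have $u\to0$ and $u\ge ak^{-1/3}$, so $p_1-p_0=(1+o(1))\alpha u$. Once $p_1\le2\alpha$, the hypotheses make each label in $T$ at least twice as likely as each label outside it.

Let $\mathcal E=\{n-C\ge(1-u)vn\}$. Every set $A$ has $\Pr_1(y\notin A)\ge p_1v(A)/v$. So under $\Pr_1$, the event $\mathcal E$ forces $M\ge k+1$, and (5) gives $\Pr_1(\mathcal E)\le2\delta$.

Next we bound the number $Q$ of queries on $\mathcal E$. If $T$ is a singleton, then $Q\le C\le un$, and we set $b=1$. Otherwise set $b=3$ and use

$$\Pr\nolimits_0(y\notin A)\ge p_0\big(2v(A)/v-1+\mathbf 1\{A=\mathcal Y\}\big).$$

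On $\mathcal E$, this gives $M\ge p_0((1-2u)n+Q)$, which is at least $k+1$ when $Q>3un$. In both cases, $\Pr_0(\mathcal E,\,Q>bun)\le2\delta$.

The event $\mathcal E\cap\{Q\le bun\}$ is determined by the coins and the first $\lfloor bun\rfloor$ terms of an i.i.d. stream of answers. Under $\Pr_0$, their log-likelihood ratio has mean at most $I$ and variance at most $2I$, where

$$I=\frac{bun(p_1-p_0)^2}{2p_0(1-p_0)}=(1+o(1))\,ba^3L.$$

Both bounds follow from $z(1-z)\ge p_0(1-p_0)$ on $[p_0,p_1]$. A change of measure and Chebyshev's inequality give, for every $t>0$,

$$\Pr\nolimits_0(\mathcal E)\le2\delta+2\delta e^{I+t}+2I/t^2.$$

Under $\Pr_0$, Chebyshev's inequality also shows that $h$ is feasible with probability at least $1-k^{-1/5}$. Hence

$$R\ge uvn\big(1-\Pr\nolimits_0(\mathcal E)-k^{-1/5}\big).$$

For the first claim, take $a=1/10$ and $t=L/4$. For large $k/L$ we have $I\le L/250$, so $\Pr_0(\mathcal E)<0.43$. For the second claim, $b=1$, and $t=L^{2/3}$ gives $\Pr_0(\mathcal E)\to0$ for every $a<1$. $\square$

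### A.6. Proof of Lemma 5.6

Both menus are invariant under permutations of the labels, so we may assume that every pair is $(T,T')$. Put $g=\Delta(T)-\Delta(T')\in[p/B,Bp]$. Since $J_P(T)=J_P(T')\le J_P(\mathcal Y)=1$, we have $\lambda p\le1$.

Take $\varepsilon=c_1\sqrt{d/k}$ for the first claim and $\varepsilon=c_1(d/k)^{1/3}$ for the second. We choose $c_1\le1/(3B)$ small in terms of $B$, and then $d_0$ large in terms of $B$ and $c_1$. In both cases,

$$\varepsilon^2k\ge c_1^2d_0,\qquad \varepsilon k\ge c_1\sqrt{d_0}\,d.\tag{6}$$

**Step 1: The instance.** Name the points $x_0$ and $x_{j,e}$, for $j\le d$ and $e=\pm1$. Draw $\sigma\in\{\pm1\}^d$ uniformly. Take $s$ copies of each $x_{j,e}$, with labels drawn from $P+\varepsilon e\sigma_j\Delta$. Call these $N=2ds$ items *noisy*. Here $s$ is the largest integer with $N(p-\varepsilon g/4)\le k$. Then

$$k/2\le Np\le12k/11,\qquad N\le3n/4,\qquad Np-k>\varepsilon gN/4-2d.$$

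The other items are copies of $x_0$, with labels drawn from $\mathrm{Unif}(T)$.

Let $h_\sigma\in\mathcal H$ output $T$ at $x_0$ and at each $x_{j,\sigma_j}$, and $T'$ at the other points. Its error count has mean $N(p-\varepsilon g/2)\le k-\varepsilon gN/4$ and variance at most $k$. By Chebyshev's inequality and (6), it is infeasible with probability at most $64B^2/(\varepsilon^2k)\le1/8$. Its cost is $\Lambda-\lambda Np$, where

$$\Lambda=NJ_P(T)+(n-N)J_{\mathrm{Unif}(T)}(T).$$

**Step 2: The cost of a procedure.** Let $z_j$ be the sum of $\Delta(\hat T_i)$ over the copies of $x_{j,1}$, minus the same sum over the copies of $x_{j,-1}$. Put $Z=\sum_j\sigma_jz_j$. Then $|z_j|\le sBp$ and $|Z|\le Bk$. Summing over the items gives

$$C+\lambda M=\Lambda+W-\lambda\varepsilon Z.$$

Here $W$ is the sum of the gaps $J(\hat T_i)-J(T)\ge0$, with $J=J_P$ on noisy items and $J=J_{\mathrm{Unif}(T)}$ elsewhere.

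By (6), $2d+1\le\varepsilon gN/8$. By (5) and Step 1, with probability at least $3/4$ we have $M<k+1$ and $h_\sigma$ is feasible. On this event,

$$C-C^\star\ge W-\lambda\varepsilon Z+\lambda(Np-k-1)\ge W+\lambda\varepsilon\,(gN/8-Z).\tag{7}$$

**Step 3: Few queries make $Z$ small.** Let $Q$ be the number of noisy labels seen before the outputs are fixed. Set $m=N$ for the first claim and $m=\lceil8B^2\varepsilon k/p\rceil$ for the second. Truncate the procedure before its $(m+1)$-st noisy query, and set $z=0$ if truncation occurs. Treat the labels at $x_0$ as internal coins.

Each noisy label distribution has KL divergence from $P$ at most $\varepsilon^2\sum_y\Delta(y)^2/P(y)\le Bp\varepsilon^2$. By the chain rule, the mutual information between $\sigma$ and the truncated transcript satisfies $I\le mBp\varepsilon^2\le9B^3c_1^2d$.

If $\sigma$ were independent of $z$, we would have $\mathbb Ee^{t|\sum_j\sigma_jz_j|}\le2e^{t^2d(sBp)^2/2}$ for all $t>0$. The Donsker–Varadhan inequality, optimized over $t$, therefore gives

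$$\mathbb E\big[|Z|\mathbf 1\{Q\le m\}\big]\le sBp\sqrt{2d(I+\log2)}\le gNB^2\sqrt{\frac{I+1}{2d}}\le\frac{gN}{128}.$$

The last step uses the choice of $c_1$ and $d_0$. By Markov's inequality, $\Pr(Q\le m,\ Z>gN/16)\le1/8$.

**Step 4: Many queries make $W$ large.** For the first claim, $Q>m$ is impossible. If the tie is strict, each noisy query adds at least $1/B$ to $W$.

If the procedure is calibrate-then-deploy, $Q>m$ means that it queried the first $m$ items of its random order. At least $m/8$ of these are copies of $x_0$, except with probability at most $16/m\le1/8$, by Chebyshev's inequality. Each such query adds $v(T)\ge1/B$ to $W$.

In either case, outside an event of probability at most $1/8$, the inequality $Q>m$ implies $W\ge m/(8B)\ge\lambda\varepsilon Bk\ge\lambda\varepsilon Z$.

Combining Steps 3 and 4 with (7), we get $C-C^\star\ge\lambda\varepsilon gN/16$ with probability at least $1/2$. Some fixed dataset therefore has regret at least $\lambda\varepsilon k/(64B)$. $\square$

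### A.7. Proof of Theorem 4.3

**Upper bound.** We may assume that both dimensions are at most $n$. Any shattered set splits according to whether its pairs conflict, so it has at most $d=d_{\rm ask}+d_{\rm say}$ points. A class with this property has at most $(n|\mathcal A|^2)^d$ restrictions to $n$ items (Natarajan, 1989). This bounds $H$.

In PAC labeling, apply Lemma 5.3 to the family of singletons. This also covers conformal prediction with $K=2$, where the two menus coincide. In conformal prediction with $K\ge3$, apply it to each family $\{T:y\notin T\}$ and take the common refinement of the $K$ partitions. In all cases, $\log\chi\lesssim d_{\rm say}\log^2(nK)$. Now use Theorem 4.2, the inequality $\sqrt{d_{\rm say}n}\le d_{\rm say}^{1/3}n^{2/3}$, and the trivial bound $R^\star\le n$.

**Lower bound.** We exhibit three ties. Write $e_y$ for the point mass at $y$.

*(i) PAC labeling, with $T=\{1\}$ and $T'=\mathcal Y$.* Take $P=(1-3\alpha)e_1+3\alpha e_2$, $\lambda=1/(3\alpha)$ and $\Delta=3\alpha(e_1-e_2)$. Then $J_P\ge1$, with equality at $T$ and $T'$, and $p=3\alpha/2$. This is a tie with $B=4$.

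*(ii) PAC labeling, with $T=\{1\}$ and $T'=\{2\}$.* Take $P=(e_1+e_2)/2$, $\lambda=1$ and $\Delta=(e_1-e_2)/2$. Then $J_P$ equals $1/2$ at $T$ and $T'$ and equals $1$ elsewhere. This is a strict tie with $B=2$. In both (i) and (ii), $J_{\mathrm{Unif}(T)}(T)=0$.

*(iii) Conformal prediction, with $K\ge3$ and any $T\ne T'$.* Order the pair so that $|T|\le|T'|$. Put $U=T\cup T'$, and pick $b\in T$ and $a\in T'\setminus T$. Take $P=\mathrm{Unif}(U)$, $\lambda=|U|/(K-1)$ and $\Delta=(e_b-e_a)/|U|$. Then

$$J_P(A)=c(A\cup U),\qquad J_{\mathrm{Unif}(T)}(A)\ge c(A\cup T),\qquad p=\frac{|T\triangle T'|}{2|U|}\ge\frac1{2K}\ge2\alpha.$$

Also $\Delta(T)-\Delta(T')\ge1/|U|$ and $\sum_y|\Delta(y)|\le4p$. This is a tie with $B=2K$. It is strict whenever $U\ne\mathcal Y$, that is, whenever the pair conflicts.

Now take a shattered set for either dimension. In PAC labeling, all its pairs agree up to permutations of the labels. In conformal prediction, at least a $K^{-3}$ fraction do, because a pair is determined up to permutation by $(|T|,|T'|,|T\cap T'|)$. Apply Lemma 5.6 with the largest admissible $d$. This gives

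$$R^\star\gtrsim\min\{n,\sqrt{d_{\rm ask}n}\},\qquad R^\star\gtrsim\min\{n,d_{\rm say}^{1/3}n^{2/3}\},$$

provided that the relevant dimension exceeds a constant. Lemma 5.4 gives $R^\star\gtrsim L^{1/3}n^{2/3}$, which also covers bounded dimensions. The largest of the three bounds is $\gtrsim\Gamma_n$. $\square$

## B. Proofs for Section 6

*Proof of Theorem 6.1.* Repeat the last paragraph of Section A.7. The second conclusion of Lemma 5.6 now applies to both dimensions. $\square$

*Proof of Theorem 6.2.* The lower bounds follow from Lemma 5.4. The upper bound in the last sentence of the theorem follows from Theorem 4.2.

For a threshold class, run Algorithm 1 with $\gamma=\gamma_0$. In round $t$, follow the threshold with the highest average reward, at price $\lambda_t$, on the previously audited items.

For a set $S$ of items, let $\mathrm{dev}(S)$ be the supremum, over thresholds and prices in $[0,1]$, of the absolute difference between the average reward on $S$ and on the whole dataset. Put $\mathrm{dev}(\emptyset)=2$. The reward of $h_u$ is

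$$\frac\alpha{K-1}\sum_{y'}\mathbf 1\{s(x,y')>u\}-\lambda\mathbf 1\{s(x,y)>u\}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, each indicator has expected uniform deviation $O(m^{-1/2})$ on $m$ draws with replacement. The same holds without replacement. To see this, complete the support of the draws at random to a set $S$ of size $m$. Then $S$ is uniform and each draw is uniform on $S$ given $S$, so Jensen's inequality applies. Thus $\mathbb E\,\mathrm{dev}(S)=O((m+1)^{-1/2})$ for a uniform set of size $m$.

Let $S_t$ be the items audited before round $t$, and let $S_t'$ be the last $n-t+1$ items. We define these for all $t\le n$ by drawing all audit coins in advance. By the choice of threshold,

$$\mathbb E\big[r_t(h^\star(x_t))-r_t(A_t)\mid\mathcal F_{t-1}\big]\le2\,\mathrm{dev}(S_t)+2\,\mathrm{dev}(S_t').$$

Both sets are uniform given their sizes, and $\mathbb E(|S_t|+1)^{-1}\le1/(\gamma t)$. Hence (1) gives $\rho=O(\sqrt{n/\gamma})$. The procedure is valid by Theorem 4.1, and Lemma 5.1 yields

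$$R\le\gamma_0n+O\big(\alpha^{-1}\sqrt{n/\gamma_0}\big)=\big(1+O(1/\sqrt{\alpha L})\big)\gamma_0n.\qquad\square$$

## C. Limitations and Future Work

Our notion of validity is that of Candès et al. (2025). It controls the realized errors on the given items, whereas the conformal guarantee of Ilyas et al. (2026) concerns the population coverage of a final predictor. Theorem 4.3 leaves a logarithmic gap and does not determine the dependence on $\alpha$ or $K$ for each class. Algorithm 2 enumerates the restricted class, and we have not evaluated it empirically. It remains open whether the same regret can be attained with polynomially many calls to a classification oracle.
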